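# On the Identification of Linear Dynamical Systems at the Gaussian Rate without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear system identification asks for the matrix $A$ in $x_{t+1}=Ax_t+w_t$ from one observed trajectory. For independent noise, existing finite-sample guarantees assume at least a finite variance, and those for polynomial tails also assume strict stability or many independent trajectories. We show that none of these assumptions is needed. For every i.i.d. noise law on $\mathbb R^d$ that is not supported on a hyperplane, and every $A$ of spectral radius at most one, an estimator using $O(Td^3)$ operations attains operator-norm error $O(\sqrt{\kappa(d+\log(1/\delta))/T})$ with probability $1-\delta$. Here $\kappa$ is a condition number of the noise that is always finite. It equals one for i.i.d. symmetric coordinates, whatever their tails, and then the bound matches the minimax rate for Gaussian noise. The burn-in time depends only polylogarithmically on $\|A\|$ and on a single quantile of the noise. The main tool is an elliptical potential bound that does not involve the size of the states. We also show that the spectral condition is sharp: for any radius above one, no estimator is uniformly consistent when the noise law is unknown.

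## 1 Introduction

Estimating a linear dynamical system from data is a basic step in time series analysis, control and model-based reinforcement learning. Usually only one trajectory is available, so the observations are dependent and need not mix. Under Gaussian noise, the minimax error in operator norm is of order $\sqrt{d/T}$ for a strictly stable system of dimension $d$ observed for $T$ steps.

Finite-sample results can be ordered by their tail assumptions. Simchowitz et al. (2018), Sarkar and Rakhlin (2019), and Jedra and Proutiere (2023) analyze least squares under Gaussian or sub-Gaussian noise. Faradonbeh et al. (2018) allow sub-Weibull noise. Kanakeri and Mitra (2025) need only four moments but use independent trajectories. For a single trajectory, Wang and Tsay (2023) and Yang and Shin (2026) treat stable systems with a finite moment of order greater than two.

These assumptions exclude all non-Gaussian stable laws, including the Cauchy law. For such noise there is a classical asymptotic theory, with the dimension and the system held fixed (Hannan and Kanter, 1977; Knight, 1989; Davis et al., 1992; Ling, 2005). To our knowledge, it has remained open whether the Gaussian finite-sample rate can be attained from one trajectory without moments.

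A robust loss alone does not answer this question, because each noise vector also enters all later regressors. Self-normalized bounds pay for the log-determinant of the Gram matrix, which one shock can make arbitrarily large. Discarding large states also fails, since a system with a unit root may never return to a bounded set.

We address this by counting the times at which the state leaves the ellipsoid generated by its predecessors. For a non-explosive system this count is small, regardless of the noise law. It follows that a periodically restarted online learner can certify its own predictions at most times. A one-step correction based on the score of the Cauchy loss then gives the optimal rate.

Our contributions are the following.

*(i)* We attain the Gaussian rate, with no logarithmic factor, for all non-explosive systems and all non-degenerate i.i.d. noise. The noise need not have a moment, a density, a center of symmetry or independent coordinates.

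*(ii)* We prove a moment-free elliptical potential bound for linear systems. It holds uniformly over the noise law, the initial state and the Jordan structure.

*(iii)* We show that no such guarantee is possible for spectral radius greater than one, even from an infinite trajectory.

Section 2 introduces the model and the estimator. Section 3 states the main results and compares them with earlier rates. Section 4 presents the error analysis, Section 5 contains the proofs, and Section 6 concludes.

## 2 System Identification under Arbitrary Noise

### 2.1 System Identification

We observe $x_0,\dots,x_T\in\mathbb R^d$ with
$$x_{t+1}=Ax_t+w_t. \tag{1}$$
The initial state is fixed and arbitrary, and the $w_t$ are independent copies of a vector $w$ with unknown law. The spectral radius of $A$ is denoted by $\rho(A)$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the semidefinite order. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. For matrices, $O(\cdot)$ refers to the operator norm. We put $a\vee b=\max\{a,b\}$.

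### 2.2 The Noise Assumption

**Assumption 2.1.** The law of $w$ is not supported on an affine hyperplane, and we are given $\sigma>0$ with $P(|w|\le\sigma/10)\ge 0.9$.

Every law admits such a $\sigma$. Dividing the states by $\sigma$ leaves $A$ unchanged, so from now on **we normalize $\sigma=1$**.

### 2.3 The Cauchy Score

Define
$$h(y)=\frac{y}{\sqrt{1+|y|^2}},\qquad \psi(y)=\frac{y}{1+|y|^2},\qquad g(y)=\frac1{(1+|y|^2)^2}.$$
Here $h$ is the gradient of the convex loss $\sqrt{1+|y|^2}$, and $\psi$ is the gradient of the Cauchy loss $\frac12\log(1+|y|^2)$. The five maps
$$\psi(y),\quad \nabla\psi(y),\quad g(y),\quad g(y)y,\quad g(y)yy^\top \tag{2}$$
are bounded and Lipschitz with absolute constants.

Let $b$ solve $\mathbb E h(w-b)=0$, and put $\epsilon=w-b$ and $\epsilon_t=w_t-b$. Set
$$\mu=\mathbb E\psi(\epsilon),\quad H=\mathbb E\nabla\psi(\epsilon),\quad m=\frac{\mathbb E g(\epsilon)\epsilon}{\mathbb E g(\epsilon)},\quad G=\mathbb E g(\epsilon)(\epsilon-m)(\epsilon-m)^\top .$$

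**Lemma 2.2 (Calibration).** Under Assumption 2.1, the following hold.

1. The point $b$ exists and is unique, $|b|<1/4$, and $P(|\epsilon|\le0.35)\ge0.9$.
2. For every $e\in\mathbb R^d$, $\ \mathbb E\langle h(\epsilon+e),e\rangle\ge\frac16\min\{|e|^2,|e|\}$.
3. $H\succeq I/2$, $\ \mathbb Eg(\epsilon)\ge1/2$, $\ |m|\le1$, $\ G\succ0$ and $\operatorname{tr}G\le1/4$.
4. If $K\ge1/\lambda_{\min}(G)$, then $P(|\langle v,\epsilon\rangle-a|>1/K)\ge1/(4K)$ for all unit vectors $v$ and all $a\in\mathbb R$.

The bound on $H$ is a multivariate, local form of an observation of Wen, Betken and Koolen (2025). They show that the Cauchy risk is comparable to a quadratic once its scale is large, even for noise without a mean.

We define the condition number of the noise by
$$\kappa=1\vee\frac{\lambda_{\max}(\operatorname{Cov}\psi(\epsilon))}{\lambda_{\min}(G)}.$$

**Example 2.3 (Symmetric Noise).** If $w$ and $-w$ have the same law, then $b=\mu=m=0$ and $\operatorname{Cov}\psi(\epsilon)=G$. Suppose the law is also invariant under permutations and sign changes of the coordinates. Then $G$ is a multiple of $I$, and $\kappa=1$. This covers all spherical laws and all laws with i.i.d. symmetric coordinates.

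**Example 2.4 (Cauchy Noise).** For i.i.d. standard Cauchy coordinates, before normalization, truncation gives $P(|w|>s)\le4d/(\pi s)$. Also $P(|w|>d)\ge1-e^{-1/2}$. Hence $\sigma=130d$ is admissible, and after normalization $\operatorname{tr}G\gtrsim1$. Thus $\kappa=1$ and $1/\lambda_{\min}(G)\lesssim d$.

### 2.4 The Estimator

Put $p=d+1$, $z_t=(x_t,1)\in\mathbb R^p$ and $\Theta^*=[A,b]$, so that $x_{t+1}=\Theta^*z_t+\epsilon_t$. Besides $\sigma$, the estimator takes one integer parameter $K$. We assume that $2K^7$ divides $T$, which can be arranged by dropping the last few observations. Set
$$J=K^7,\qquad n=T/J,\qquad L=K^2,\qquad k=K^{13},$$
$$\Lambda=T^{1/4}K^{-7},\qquad \beta=7\sqrt{K\Lambda},\qquad \tau=6K^5\sqrt{\Lambda/T}.$$
For $0\le j<J$, epoch $j$ consists of the times $jn,\dots,(j+1)n-1$. From epoch $1$ on, we maintain a pilot estimate $\Theta_t=[A_t,b_t]$ and a matrix $\Gamma_t\succ0$. We write $|z|_t=(z^\top\Gamma_t^{-1}z)^{1/2}$.

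**Step 1 (Restart).** At the start of epoch $j\ge1$, draw $L$ independent samples, each of $k$ i.i.d. uniform indices from $\{0,\dots,jn-1\}$. With sums over the $l$-th sample, let
$$V^{(l)}=I+\sum_i z_iz_i^\top,\qquad \Theta^{(l)}=\Big(\sum_i x_{i+1}z_i^\top\Big)(V^{(l)})^{-1}.$$
Put $M=\sum_{l=1}^L(V^{(l)})^{-1}$. Define $\Theta_{jn}$ by taking $\Theta_{jn}M^{-1/2}$ to be the entrywise median of the matrices $\Theta^{(l)}M^{-1/2}$. Set $\Gamma_{jn}=e^{-2\Lambda}M^{-1}$.

**Step 2 (Online Update).** Call a time $t$ in the epoch *active* if $z_t^\top Mz_t\le T$. Let $\omega_t=\min\{1,1/(\beta|z_t|_t)\}$ at active times and $\omega_t=0$ otherwise. Update
$$\Gamma_{t+1}=\Gamma_t+\tfrac16\omega_t^2z_tz_t^\top,\qquad \Theta_{t+1}=\Theta_t+\omega_t\,h(x_{t+1}-\Theta_tz_t)\,z_t^\top\Gamma_{t+1}^{-1}.$$
The last update of an epoch is overwritten by the next restart.

**Step 3 (Selection).** Let $\hat z_t=(\Theta_tz_t,1)$ be the prediction of $z_{t+1}$. Call $t\ge n$ *reliable* if
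$$|z_t|_t\ \vee\ |\hat z_t|_t\ \vee\ \sup_{|u|\le1}|(u,0)|_t\ \le\ 2K\tau. \tag{3}$$
Let $S_1$ be the set of reliable $t<T/2$, and let $S_2$ be the set of reliable even $t\in[T/2,T-2]$.

**Step 4 (Correction).** Define the residuals
$$r_t=x_{t+1}-\Theta_tz_t,\qquad r_t'=x_{t+2}-\Theta_tz_{t+1}.$$
Define $\hat\mu,\hat H,\hat m,\hat G$ as in Section 2.3, with the empirical law of $(r_t)_{t\in S_1}$ in place of the law of $\epsilon$. The output is
$$\hat A=\frac1{|S_2|}\sum_{t\in S_2}Q_t,\qquad Q_t=A_t+\hat H^{-1}\big(\psi(r_t')-\hat\mu\big)\,g(r_t)(r_t-\hat m)^\top\hat G^{-1}. \tag{4}$$
If this is undefined, the output is $0$. The procedure uses $O(Td^3)$ operations on real numbers.

The individual steps have precedents. Step 1 follows random sample consensus (Fischler and Bolles, 1981). Step 2 is an online Newton step (Hazan et al., 2007), and a leverage-weighted version with the Huber loss was used by Wang et al. (2025) for noise with a moment of order above one. Step 4 is in the tradition of estimators built from cross-covariances of residual scores (Bustos and Yohai, 1986; Kreiss, 1987; Hallin et al., 2022).

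## 3 Main Results and Statements

### 3.1 Convergence Rate without Moments

**Theorem 3.1.** There are absolute constants $c_0,c_1$ such that the following holds. Let Assumption 2.1 hold, let $\delta\in(0,1)$, and let
$$K\ \ge\ c_0\vee\frac1{\lambda_{\min}(G)}\vee\log\frac1\delta .$$
Let $\rho(A)\le1$, and let $R\ge1\vee\|A\|$ be any number with $P(|w|>R)\le K^{-14}$. If
$$T\ \ge\ K^{28}\log^4(TR), \tag{5}$$
then, with probability at least $1-\delta$,
$$\|\hat A-A\|\ \le\ c_1\sqrt{\frac{\kappa\,(d+\log(1/\delta))}{T}}. \tag{6}$$

A finite $R$ exists for every noise law, and the estimator does not use its value. The bound (6) does not involve $A$, $R$ or $x_0$.

**Corollary 3.2 (Logarithmic Moment).** If $\mathbb E\log(1+|w|)\le B$, then (5) may be replaced by
$$T\ge K^{28}\big(K^{14}B+\log T+\log(1+\|A\|)\big)^4 .$$

For the Cauchy noise of Example 2.4, we can take $K\lesssim d+\log(1/\delta)$. The error is then $O(\sqrt{(d+\log(1/\delta))/T})$ after a polynomial burn-in.

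The theorem also applies to $x_{t+1}=Ax_t+B'u_t+w_t$ with i.i.d. inputs independent of the noise. Indeed, the stacked state $(x_t,u_t)$ follows (1) with noise $(w_t,u_{t+1})$ and the same spectral radius.

### 3.2 Sharpness of the Spectral Condition

**Theorem 3.3.** Let $\theta>1$, $d=2$ and $x_0=0$. For every estimator $\hat A$, even one that sees the infinite trajectory, there are a symmetric $A$ with $\rho(A)=\theta$ and a covariance matrix $\theta^{-2}I\preceq\Sigma\preceq I$ such that, under $N(0,\Sigma)$ noise,
$$P\Big(\|\hat A-A\|\ge\tfrac12(\theta-\theta^{-1})\Big)>\tfrac13 .$$

Least squares is known to be inconsistent for repeated explosive roots (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). Our proof uses the representation of the state through future noise that appears in this literature. It shows that, with an unknown noise law, no other estimator restores uniform consistency.

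### 3.3 Comparison with Existing Rates

**Light tails.** Simchowitz et al. (2018) prove a lower bound for $d\ge2$, standard Gaussian noise and $A=O/2$ with $O$ orthogonal. Any estimator with a small error $\varepsilon$ and a small failure probability $\delta$ needs $T\gtrsim(d+\log(1/\delta))/\varepsilon^2$. Gaussian noise has $\kappa=1$, so (6) is minimax optimal over laws with bounded $\kappa$.

**Heavy tails.** The closest single-trajectory result is that of Yang and Shin (2026), which concerns least squares for exponentially stable systems with a noise moment of order above two. Theorem 3.1 removes the moment assumption and allows unit roots with arbitrary Jordan blocks. Qiu et al. (2015) also avoid moments, but they assume a stationary, jointly elliptical process, whose innovations are generally dependent. Ling (2005) proves asymptotic normality for scalar stationary autoregressions under a fractional moment and a condition on the density.

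**Limitations.** The exponents in (5) are large and have not been optimized, whereas the burn-in for light tails can be nearly linear in $d$. The estimator needs $\sigma$ and an upper bound on $1/\lambda_{\min}(G)$. Finally, (6) is a worst-case rate. Particular systems and noise laws allow faster rates, which we do not recover.

## 4 Error Analysis

Throughout this section the hypotheses of Theorem 3.1 hold, with $c_0$ sufficiently large. Lemma 2.2 gives $p\le4d\le K$, and (5) gives $T\ge K^{28}$ and $e^\Lambda\ge TR$. We say that an event is *likely* if it has probability at least $1-K^ce^{-2K}$ for an absolute constant $c$.

Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1}$ and all indices drawn in Step 1. Then $\Theta_t$, $\Gamma_t$ and the reliability of $t$ are $\mathcal F_t$-measurable. We use the decomposition
$$\hat A-A=\frac1{|S_2|}\sum_{t\in S_2}\big(Q_t-\mathbb E[Q_t|\mathcal F_t]\big)+\frac1{|S_2|}\sum_{t\in S_2}\big(\mathbb E[Q_t|\mathcal F_t]-A\big). \tag{7}$$
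Sections 4.1 and 4.2 show that $S_2$ is large and that the pilot is accurate on it. Section 4.3 controls the summands.

### 4.1 A Moment-Free Potential Bound

For a sequence $y_0,y_1,\dots$ in $\mathbb R^p$, call $j$ a *record* if
$$y_j^\top\Big(I+\sum_{i<j}y_iy_i^\top\Big)^{-1}y_j>1 .$$
The usual determinant argument bounds the number of records through $\log\max_j|y_j|$. The next lemma has no such term.

**Lemma 4.1 (Records).** Let $y_{j+1}=Fy_j+\xi_j$ in $\mathbb R^p$, where $\rho(F)\le1$, the $\xi_j$ are i.i.d. with any law, and $y_0$ is arbitrary. For any $J\ge2$ and $s>0$, with probability at least $1-pe^{-s}$, the number of records in $\{0,\dots,J-1\}$ is
$$O\big(p^3(p\log J+s)\log J\big).$$

The characteristic polynomial has been used to control leverage under moment or boundedness conditions by Lai and Wei (1983) and Ghai et al. (2020). We combine it with the exchangeability bound for leverage scores, as in Cohen et al. (2015), and restart the determinant argument after each exceptional shock.

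### 4.2 Bounding the Error of the Pilot

Put $\Delta_t=\Theta^*-\Theta_t$ and $\Phi_t=\|\Delta_t\Gamma_t^{1/2}\|_F^2$. For all $z$,
$$|\Delta_tz|\le\sqrt{\Phi_t}\,|z|_t. \tag{8}$$

**Proposition 4.2 (Restarts).** It is likely that $\Phi_{jn}\le1$ for all $1\le j<J$, and that at most $3T/K^2$ times $t\ge n$ are inactive.

**Proposition 4.3 (Online Updates).** It is likely that $\Phi_t\le\beta^2$ for all $n\le t<T$, and that at most $5T/K^2$ times satisfy $t<n$ or $|z_t|_t>\tau$.

Step 3 must select a time before seeing the two noise vectors used in the correction. The next result shows that this discards few times.

**Proposition 4.4 (Reliable Times).** It is likely that $|S_1|\ge T/6$ and $|S_2|\ge T/6$.

### 4.3 Bounding the Bias and the Variance

Let
$$\alpha=2K\beta\tau=84K^{-1/2}T^{-1/4}.$$
Then $K\alpha^2\lesssim T^{-1/2}$ and $K^2\alpha\le1/K$.

**Lemma 4.5 (Nuisance Parameters).** For an absolute constant $c$, the following $\mathcal F_{T/2}$-measurable event is likely:
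$$\mathcal N=\big\{|\hat\mu-\mu|+|\hat m-m|+\|\hat H-H\|+\|\hat G-G\|\le c\alpha\big\}.$$

**Proposition 4.6 (One-Step Correction).** Let $T/2\le t\le T-2$. On the event that $\mathcal N$ holds, $t$ is reliable and $\Phi_t\le\beta^2$, we have, for all unit vectors $u,v$,
$$\|\mathbb E[Q_t|\mathcal F_t]-A\|\lesssim T^{-1/2},\qquad \|Q_t-A_t\|\lesssim K,\qquad \operatorname{Var}(u^\top Q_tv\mid\mathcal F_t)\lesssim\kappa .$$

The bias is quadratic in the error of the pilot. For this reason, the losses in Section 4.2 affect only the burn-in.

## 5 Proofs

### 5.1 Proofs Related to Section 2

**Proof of Lemma 2.2.** (1) The function
$$c\mapsto\mathbb E\big[\sqrt{1+|w-c|^2}-\sqrt{1+|w|^2}\big]$$
is finite and strictly convex, with gradient $\mathbb Eh(c-w)$. On the sphere $|c|=1/4$, its outward derivative is at least
$$0.9\cdot\frac{0.15}{\sqrt{1+0.35^2}}-0.1>0 .$$
So it has a unique critical point, which lies inside this sphere.

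(2) We have $\nabla h(y)\succeq(1+|y|^2)^{-3/2}I$, which is at least $I/5$ for $|y|\le1.35$. Since $\mathbb Eh(\epsilon)=0$,
$$\mathbb E\langle h(\epsilon+e),e\rangle=\mathbb E\int_0^1e^\top\nabla h(\epsilon+se)\,e\,ds .$$
Restricting to $|\epsilon|\le0.35$ and $s|e|\le1$ gives the lower bound $0.18\min\{|e|^2,|e|\}$.

(3) The smallest eigenvalue of $\nabla\psi(y)$ is $(1-|y|^2)/(1+|y|^2)^2$. It is at least $0.69$ for $|y|\le0.35$ and at least $-1/8$ everywhere, so $H\succeq I/2$. Similarly $\mathbb Eg(\epsilon)\ge1/2$, and $g(y)|y|\le1/2$ then gives $|m|\le1$.

Since $g>0$, the equality $v^\top Gv=0$ with $v\ne0$ would confine $\epsilon$ to a hyperplane. Hence $G\succ0$. Finally, $\operatorname{tr}G\le\mathbb Eg(\epsilon)|\epsilon|^2\le1/4$.

(4) Note that $K\ge4$. If $|a|\ge1$, the probability in question is at least $0.9$ by (1). If $|a|<1$, then $g(y)(\langle v,y\rangle-a)^2\le2$ for all $y$. The weighted mean minimizes the weighted squared error, so
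$$\frac1K\le v^\top Gv\le\mathbb Eg(\epsilon)(\langle v,\epsilon\rangle-a)^2\le\frac1{K^2}+2P\big(|\langle v,\epsilon\rangle-a|>1/K\big).$$
The claim follows. ∎

### 5.2 Proofs Related to Section 3

We use Freedman's (1975) inequality in the following form. If martingale differences satisfy $|X_i|\le B$ and their conditional variances sum to at most $V$, then $|\sum_iX_i|\le\sqrt{2Vs}+2Bs/3$ with probability at least $1-2e^{-s}$.

**Proof of Theorem 3.1.** For even $t\in[T/2,T-2]$, let $I_t$ indicate the event in Proposition 4.6. It is $\mathcal F_t$-measurable, and $Q_t$ is $\mathcal F_{t+2}$-measurable. Hence
$$W=\sum_tI_t\big(Q_t-\mathbb E[Q_t|\mathcal F_t]\big)$$
is a sum of martingale differences. For unit $u,v$, the increments of $u^\top Wv$ are $O(K)$ and have conditional variance $O(\kappa)$.

Take a $1/4$-net of the unit sphere with at most $9^d$ points. Then $\|W\|$ is at most twice the maximum of $|u^\top Wv|$ over the net. Apply Freedman's inequality with $s=2d\log9+\log(4/\delta)\lesssim K$. With probability at least $1-\delta/2$,
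$$\|W\|\lesssim\sqrt{\kappa T(d+\log(1/\delta))}+K^2 .$$

For large $c_0$, the events of Propositions 4.3 and 4.4 and of Lemma 4.5 hold together with probability at least $1-e^{-K}/2\ge1-\delta/2$. On these events, $I_t$ is the indicator of $t\in S_2$, and $|S_2|\ge T/6$. By (7) and Proposition 4.6,
$$\|\hat A-A\|\lesssim\sqrt{\frac{\kappa(d+\log(1/\delta))}T}+\frac{K^2}T+\frac1{\sqrt T}.$$
The first term dominates because $\kappa\ge1$ and $T\ge K^4$. ∎

**Proof of Corollary 3.2.** Take $R=(1+\|A\|)\exp(K^{14}B)$ and apply Markov's inequality to $\log(1+|w|)$. ∎

**Proof of Theorem 3.3.** First consider $x_{t+1}=\theta x_t+w_t$ in any dimension, with $x_0=0$ and standard Gaussian noise. Let $y_t=\sum_{i\ge t}\theta^{t-i-1}w_i$, so that $x_t=\theta^ty_0-y_t$.

The Gaussian process $(y_t)$ has covariance $\operatorname{Cov}(y_t,y_{t+i})=\nu\theta^{-i}I$ for $i\ge0$, where $\nu=1/(\theta^2-1)$. It is therefore a stationary autoregression with coefficient $1/\theta$ and innovation covariance $\theta^{-2}I$. Write $y_t=\theta^{-t}y_0+s_t$, where $(s_t)$ is this autoregression started at zero and is independent of $y_0$. Then
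$$x_t=(\theta^t-\theta^{-t})\,\xi-s_t,\qquad \xi=y_0\sim N(0,\nu I). \tag{9}$$
Let $P_0$ be this law in dimension two. It corresponds to $A=\theta I$ and $\Sigma=I$.

For an orthonormal pair $(u,u')$, put
$$A_u=\theta uu^\top+\theta^{-1}u'u'^\top,\qquad \Sigma_u=uu^\top+\theta^{-2}u'u'^\top .$$
Under this system, the $u$-coordinate has the scalar representation (9). The $u'$-coordinate is an independent copy of the scalar process $-s_t$. So the trajectory again has the form (9), with the same law of $(s_t)$, but with $\xi=\xi_1u$ and $\xi_1\sim N(0,\nu)$.

Let $P_1$ be the mixture of these laws over uniform $u$. Under both $P_0$ and $P_1$, the vector $\xi$ is rotation invariant and independent of $(s_t)$. The radius $|\xi|/\sqrt\nu$ has law $\chi_2$ under $P_0$ and $\chi_1$ under $P_1$. These two densities cross only at $a=\sqrt{2/\pi}$, so
$$\mathrm{TV}(P_0,P_1)\le P(\chi_1\le a)-P(\chi_2\le a)<0.58-0.27<\tfrac13 .$$

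Let $\mathcal B=\{\|\hat A-\theta I\|<\frac12(\theta-\theta^{-1})\}$. Then $P_0(\mathcal B^c)+P_1(\mathcal B)>2/3$. Thus either $P_0(\mathcal B^c)>1/3$, or $\mathcal B$ has probability above $1/3$ under some $(A_u,\Sigma_u)$. Since $\|A_u-\theta I\|=\theta-\theta^{-1}$, the claim holds in both cases. ∎

### 5.3 Proofs Related to Section 4

#### 5.3.1 Proofs Related to Section 4.1

**Proof of Lemma 4.1.** Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $F$, and write
$$\prod_{l=1}^p(1-\lambda_l\zeta)=\sum_{i=0}^pa_i\zeta^i,\qquad \prod_{l=1}^p(1-\lambda_l\zeta)^{-1}=\sum_{i\ge0}\gamma_i\zeta^i .$$
Since $|\lambda_l|\le1$, we have $\sum_i|a_i|\le2^p$ and $|\gamma_i|\le(i+1)^{p-1}$. Set $y_j=0$ for $j<0$ and $u_j=\sum_ia_iy_{j-i}$. Let $V_j=I+\sum_{i\le j}y_iy_i^\top$. Inverting the convolution and applying Young's inequality give, respectively,
$$y_j=\sum_{i=0}^j\gamma_{j-i}u_i,\qquad I+\sum_{i\le j}u_iu_i^\top\preceq4^pV_j. \tag{10}$$

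*The leverage of the filtered sequence.* By the Cayley–Hamilton theorem, for $j\ge p$ the vector $u_j$ is a fixed function of $(\xi_{j-p},\dots,\xi_{j-1})$. These vectors are therefore i.i.d. along each residue class modulo $p$. Put $U_j=I$ for $j<p$. For $j\ge p$, put
$$U_j=U_{j-p}+u_ju_j^\top,\qquad \eta_j=u_j^\top U_j^{-1}u_j\in[0,1).$$

Fix a class and consider its $i$-th vector. Condition on the unordered collection of its first $i$ vectors and on all its later vectors. This determines the later values of $\eta$ in the class. By exchangeability, the $i$-th value has conditional mean at most $p/i$.

Using $e^\eta\le1+2\eta$ and conditioning successively for $i=1,2,\dots$, the sum over the class satisfies
$$\mathbb E\exp\Big(\sum\eta_j\Big)\le\exp\big(2p(1+\log J)\big).$$
Markov's inequality and a union bound over the classes show that, with probability at least $1-pe^{-s}$,
$$\bar\eta:=\sum_{p\le j<J}\eta_j\le p\big(2p(1+\log J)+s\big). \tag{11}$$

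*Growth between exceptional indices.* Call $j$ exceptional if $j<p$ or $\eta_j>1/2$. There are at most $p+2\bar\eta$ such indices. The other indices form at most $2\bar\eta+1$ runs of consecutive integers. Fix a run $(j_0,j_1]$, and let $\eta_*$ be the sum of $\eta_j$ over it.

For $j$ in the run, $u_j^\top U_{j-p}^{-1}u_j=\eta_j/(1-\eta_j)\le2\eta_j$, so $U_j\preceq e^{2\eta_j}U_{j-p}$. Iterate this back to an index at most $j_0$ and use the second part of (10). This gives
$$u_ju_j^\top\preceq e^{2\eta_*}4^pV_{j_0}$$
for $j$ in the run. By (10), the same bound holds for $j\le j_0$. The first part of (10) now gives, for every $v$ and every $j\le j_1$,
$$|\langle v,y_j\rangle|\le(2J)^pe^{\eta_*}(v^\top V_{j_0}v)^{1/2}.$$
Therefore $V_{j_1}\preceq(2J)^{2p+1}e^{2\eta_*}V_{j_0}$.

Each record at least doubles $\det V_j$, so the run contains $O(p^2\log J+p\eta_*)$ records. Summing over the runs and adding the exceptional indices gives $O(p^2(\bar\eta+1)\log J)$ records. Now apply (11). ∎

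#### 5.3.2 Proofs Related to Section 4.2

**Proof of Proposition 4.2.** *Accuracy.* We have $nK^{-14}\ge K^7$. By Chernoff's bound, it is likely that for each $j\ge1$ at most a fraction $2K^{-14}$ of the indices $i<jn$ have $|w_i|>R$. Condition on such a trajectory, and call a sample *clean* if it contains none of these indices. Each sample is clean with probability at least $1-2/K\ge3/4$. By Hoeffding's inequality, more than half of the samples in every epoch are clean, except with probability $Je^{-L/8}$.

For a clean sample, with $V=V^{(l)}$,
$$(\Theta^{(l)}-\Theta^*)V^{1/2}=\Big(\sum_i\epsilon_iz_i^\top-\Theta^*\Big)V^{-1/2}.$$
The Frobenius norm of this matrix is at most $\sqrt k(R+1)+\|\Theta^*\|_F\le K^7R$. Since $M^{-1}\preceq V$, every entry of $(\Theta^{(l)}-\Theta^*)M^{-1/2}$ is at most $K^7R$ in absolute value. The median inherits this bound. Hence $\|\Delta_{jn}M^{-1/2}\|_F\le K^8R\le e^\Lambda$, that is, $\Phi_{jn}\le1$.

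*Coverage of the past.* Condition on an arbitrary trajectory, and fix an epoch $j\ge1$ and a sample. For a set $\mathcal I$ of at most $p$ positions in the sample, let
$$\Pi_{\mathcal I}=\Big\{\sum_{i\in\mathcal I}c_iz_i:\ |c_i|\le1\Big\}.$$
Every $z\in\Pi_{\mathcal I}$ satisfies $z^\top(V^{(l)})^{-1}z\le p$. Choose among the sampled vectors a basis of their span with maximal volume. By Cramer's rule, the corresponding $\Pi_{\mathcal I}$ contains the whole sample.

We now use the compression argument of Littlestone and Warmuth (1986). For fixed $\mathcal I$, the other sampled points are independent of $\Pi_{\mathcal I}$. So the probability that some $\Pi_{\mathcal I}$ contains the sample but misses more than a fraction $K^{-11}$ of $z_0,\dots,z_{jn-1}$ is at most
$$(k+1)^p\exp\big(-K^{-11}(k-p)\big)\le e^{-K^2/2}.$$
By a union bound over samples and epochs, it is likely that in every epoch
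$$z_i^\top Mz_i\le Lp\quad\text{for all but at most }LK^{-11}T=n/K^2\text{ indices }i<jn. \tag{12}$$

*Coverage of the future.* For $0\le s<n$, the sequence $y_j=z_{jn+s}$ satisfies the hypotheses of Lemma 4.1 with $F=\operatorname{diag}(A,1)^n$. With probability at least $1-e^{-2K}$, it has $O(K^4\log^2K)\le K^5$ records. By Markov's inequality, it is likely that this fails for at most $n/K^2$ values of $s$. In that case, at most $nK^5+Jn/K^2=2T/K^2$ times are records of their own sequence.

Suppose that $t=jn+s$ is not such a record, and that none of its predecessors $in+s$, $i<j$, is an exception in (12). Then
$$z_tz_t^\top\preceq I+\sum_{i<j}z_{in+s}z_{in+s}^\top .$$
Taking the trace against $M$ and using $\operatorname{tr}M\le Lp$ gives $z_t^\top Mz_t\le JLp\le T$. So $t$ is active.

The exceptions in (12) exclude at most $n/K^2$ times in each epoch, and hence at most $T/K^2$ in total. ∎

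**Proof of Proposition 4.3.** Fix an epoch $j\ge1$. Active times satisfy $z_t^\top\Gamma_{jn}^{-1}z_t\le Te^{2\Lambda}$. Thus, up to and including the last update of the epoch,
$$\Gamma_t\preceq(1+T^2e^{2\Lambda}/6)\,\Gamma_{jn}\preceq e^{4\Lambda}\Gamma_{jn},\qquad\text{so}\qquad \log\frac{\det\Gamma_t}{\det\Gamma_{jn}}\le4K\Lambda. \tag{13}$$

Let $e_t=\Delta_tz_t$, $a_t=\omega_t|e_t|$ and $h_t=h(\epsilon_t+e_t)$. Expanding the update gives
$$\Phi_{t+1}=\Phi_t+Y_t+\omega_t^2|h_t|^2z_t^\top\Gamma_{t+1}^{-1}z_t,\qquad Y_t=\tfrac16a_t^2-2\omega_t\langle h_t,e_t\rangle .$$
We have $|h_t|\le1$ and
$$\tfrac16\omega_t^2z_t^\top\Gamma_{t+1}^{-1}z_t=1-\frac{\det\Gamma_t}{\det\Gamma_{t+1}}\le\log\frac{\det\Gamma_{t+1}}{\det\Gamma_t}.$$
By (13), the last terms in the recursion for $\Phi_t$ sum to at most $24K\Lambda$.

If $\Phi_t\le\beta^2$, then $a_t\le1$ by (8) and the choice of $\omega_t$. Since also $\omega_t\le1$, Lemma 2.2(2) gives
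$$\mathbb E[\omega_t\langle h_t,e_t\rangle\mid\mathcal F_t]\ge\tfrac16\omega_t\min\{|e_t|^2,|e_t|\}\ge\tfrac16a_t^2 .$$
Thus $Y_t$ has conditional mean at most $-a_t^2/6$ and lies in an interval of length $4a_t$. Hoeffding's lemma yields $\mathbb E[e^{Y_t/12}|\mathcal F_t]\le1$.

By the maximal inequality for nonnegative supermartingales, all partial sums of $Y_t\mathbf 1\{\Phi_t\le\beta^2\}$ in the epoch are at most $24K$, except with probability $e^{-2K}$. On this event and that of Proposition 4.2, induction on $t$ gives
$$\Phi_t\le1+24K+24K\Lambda\le\beta^2 .$$
A union bound over the epochs proves the first claim.

For the second claim, note that $\tau\le\beta\tau\le1/2$. An active time with $|z_t|_t>\tau$ therefore has $\omega_t|z_t|_t\ge\tau$. It increases $\log\det\Gamma_t$ by at least $\log(1+\tau^2/6)\ge\tau^2/7$. By (13), there are at most $28JK\Lambda/\tau^2\le T/K^2$ such times over all epochs. Adding the inactive times and epoch $0$ gives at most $5T/K^2$. ∎

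**Proof of Proposition 4.4.** For $t\ge n$, let
$$\mathcal E_t=\{|z_t|_t\le\tau,\ |z_{t+1}|_t\le2\tau\}\in\mathcal F_{t+1},$$
and let $\mathcal E_t$ be empty for $t<n$. Suppose $t$ and $t+1$ lie in the same epoch $j\ge1$, with $|z_t|_t\le\tau$ and $|z_{t+1}|_{t+1}\le\tau$. Then $\Gamma_{t+1}\preceq2\Gamma_t$, so $\mathcal E_t$ holds.

On the event of Proposition 4.3, at most $10T/K^2+J\le11T/K^2$ of the events $\mathcal E_t$ therefore fail. By Azuma's inequality, it is likely that also
$$\sum_{t<T}P(\mathcal E_t^c\mid\mathcal F_t)\le12T/K^2 .$$
So all but $48T/K\le T/20$ times satisfy $P(\mathcal E_t^c|\mathcal F_t)<1/(4K)$. It remains to show that each such time is reliable when $\Phi_t\le\beta^2$.

First, $|z_t|_t\le\tau$, because this condition is $\mathcal F_t$-measurable. Next write $z_{t+1}=\bar z+(\epsilon_t,0)$, where $\bar z=(\Theta^*z_t,1)$. For a unit vector $y\in\mathbb R^p$, let $v$ consist of the first $d$ coordinates of $\Gamma_t^{-1/2}y$, and let $a=\langle y,\Gamma_t^{-1/2}\bar z\rangle$. Then
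$$P\big(|a+\langle v,\epsilon_t\rangle|>2\tau\mid\mathcal F_t\big)<\frac1{4K}.$$
Lemma 2.2(4) forces $|v|\le2K\tau$. Lemma 2.2(1) then gives $|a|\le2\tau+0.35|v|\le K\tau$. Taking the supremum over $y$, we obtain
$$\sup_{|u|\le1}|(u,0)|_t\le2K\tau,\qquad|\bar z|_t\le K\tau .$$
Finally, $\hat z_t=\bar z-(\Delta_tz_t,0)$ and $|\Delta_tz_t|\le\beta\tau\le1/2$. Hence $|\hat z_t|_t\le2K\tau$, which proves (3). ∎

#### 5.3.3 Proofs Related to Section 4.3

Suppose that $t$ is reliable and $\Phi_t\le\beta^2$. Put $e=\Delta_tz_t$, $f=\Delta_t\hat z_t$ and $D=A-A_t$. These are $\mathcal F_t$-measurable. By (3), (8) and the identity $z_{t+1}=\hat z_t+(r_t,0)$,
$$r_t=\epsilon_t+e,\qquad r_t'=\epsilon_{t+1}+f+Dr_t,\qquad |e|\vee|f|\vee\|D\|\le\alpha. \tag{14}$$

**Proof of Lemma 4.5.** Let $\varphi$ be one of the maps in (2). Since reliability is $\mathcal F_t$-measurable, each entry of $\sum_{t\in S_1}(\varphi(\epsilon_t)-\mathbb E\varphi(\epsilon))$ is a sum of bounded martingale differences. By Azuma's inequality, it is likely that all these entries are $O(\sqrt{KT})$.

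On the events of Propositions 4.3 and 4.4, the Lipschitz property and (14) then give
$$\frac1{|S_1|}\sum_{t\in S_1}\varphi(r_t)=\mathbb E\varphi(\epsilon)+O(\alpha+K^{3/2}T^{-1/2})=\mathbb E\varphi(\epsilon)+O(\alpha).$$
This proves the bounds for $\hat\mu$ and $\hat H$. The bounds for $\hat m$ and $\hat G$ follow from $\mathbb Eg(\epsilon)\ge1/2$, $|m|\le1$ and the identity $G=\mathbb Eg(\epsilon)\epsilon\epsilon^\top-(\mathbb Eg(\epsilon))mm^\top$. ∎

**Proof of Proposition 4.6.** Put $\zeta(y)=g(y)(y-m)$ and $\hat\zeta(y)=g(y)(y-\hat m)$. By the definitions of $m$ and $G$, and since $g\le1$,
$$\mathbb E\zeta(\epsilon)=0,\qquad \mathbb E\,\epsilon\zeta(\epsilon)^\top=G,\qquad \mathbb E\,\zeta(\epsilon)\zeta(\epsilon)^\top\preceq G. \tag{15}$$
On $\mathcal N$, we have $\|\hat H^{-1}\|\lesssim1$, $\|\hat G^{-1}\|\le2K$ and
$$(1+|y|^2)\,|\hat\zeta(y)|\lesssim1\quad\text{for all }y. \tag{16}$$
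In particular, $\|Q_t-A_t\|\lesssim K$.

*Bias.* Since $\nabla\psi$ is Lipschitz, $\mathbb E\psi(\epsilon+y)=\mu+Hy+O(|y|^2)$ for every $y$. By (14),
$$\mathbb E[\psi(r_t')-\hat\mu\mid\mathcal F_{t+1}]=(\mu-\hat\mu+Hf)+HDr_t+O\big(\alpha^2(1+|r_t|^2)\big). \tag{17}$$
The first bracket is $\mathcal F_t$-measurable and is $O(\alpha)$. By (14), (15) and the Lipschitz property of the maps in (2),
$$\mathbb E[\hat\zeta(r_t)|\mathcal F_t]=O(\alpha),\qquad \mathbb E[r_t\hat\zeta(r_t)^\top|\mathcal F_t]=G+O(\alpha).$$
Multiply (17) by $\hat\zeta(r_t)^\top$ and take expectations. The bound (16) controls the remainder without any moment of $r_t$. We obtain
$$\mathbb E\big[(\psi(r_t')-\hat\mu)\hat\zeta(r_t)^\top\mid\mathcal F_t\big]=HDG+O(\alpha^2).$$
Since $\hat H^{-1}H=I+O(\alpha)$ and $G\hat G^{-1}=I+O(K\alpha)$, it follows that
$$\mathbb E[Q_t|\mathcal F_t]=A_t+D+O(K\alpha^2)=A+O(T^{-1/2}).$$

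*Variance.* Let
$$Z_t=H^{-1}(\psi(\epsilon_{t+1})-\mu)\,\zeta(\epsilon_t)^\top G^{-1}.$$
By (14) and (16), $|\psi(r_t')-\psi(\epsilon_{t+1})|\,|\hat\zeta(r_t)|\lesssim\alpha$. Moreover,
$$|\hat\zeta(r_t)-\zeta(\epsilon_t)|\lesssim\alpha,\qquad\|\hat H^{-1}-H^{-1}\|\lesssim\alpha,\qquad\|\hat G^{-1}-G^{-1}\|\lesssim K^2\alpha .$$
Hence $\|Q_t-A_t-Z_t\|\lesssim K^2\alpha\le1$. The vectors $\epsilon_t$ and $\epsilon_{t+1}$ are independent of each other and of $\mathcal F_t$. By (15),
$$\mathbb E[(u^\top Z_tv)^2|\mathcal F_t]\le\|H^{-1}\|^2\,\lambda_{\max}(\operatorname{Cov}\psi(\epsilon))\;v^\top G^{-1}v\le4\kappa .$$
As $A_t$ is $\mathcal F_t$-measurable and $\kappa\ge1$, the variance bound follows. ∎

## 6 Conclusion

Every non-explosive linear system driven by non-degenerate i.i.d. noise can be identified from one trajectory at the Gaussian rate. The noise enters the error bound only through a condition number built from bounded functions, and its far tail enters the burn-in only through the logarithm of one quantile. The restriction to spectral radius at most one cannot be relaxed to any larger fixed radius. It remains open whether the burn-in can be made nearly linear in the dimension, and whether one estimator can also attain the faster rates available for particular systems and noise laws.
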